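# HOW MUCH IT MATTERS HOW YOU MIX: TIGHT BOUNDS ON THE PRICE OF A COMPOSER-AGNOSTIC PORTFOLIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If $k$ models must be chosen before the composer that will combine them, how much accuracy is lost? Recent work shows that two composers can prefer disjoint portfolios. We study the worst-case factor by which a single portfolio must fall short of the best portfolio for some composer in a family. Queries have a fixed number $L$ of subgoals, and asymptotics are in $k$.

For composers whose information levels form a chain, this price is $(c_L+o(1))(\ln k)^L$ with an explicit constant. For routers on a chain, with no useful fallback model, we find it exactly for every $k$, and a greedy rule attains it.

Our main result concerns composers that know the query and consult a judge. Assume that competences are independent given the query, and that the judge scores every sub-solution independently through the same noisy channel. Over all such judges simultaneously, the price is $\Theta_L\big((\ln k/\ln\ln k)^{2L^2}\big)$. Unrestricted signals raise it to order $k^L$. The lower bounds need no complexity assumption, but use instances with a weak fallback model.

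## 1 INTRODUCTION

A deployed portfolio often outlives its composer. Routers are retrained and reward models are replaced while the underlying models stay in service. Anonymous (2027) shows that the composer matters for the choice of these models. On an instance with four candidates and budget two, the best portfolios for selecting an answer and for assembling one are disjoint, and exchanging them loses 0.2 or 0.8 in accuracy. That paper's method, CAPS, therefore builds a separate portfolio for each composer class.

Disjoint optima do not rule out a good compromise. In that instance, one portfolio is within a factor 1.25 of optimal for both composers. We ask how large this factor can become, and call it the *price* of the family of composers.

For fixed $L$ and large $k$, no pair of composers has more than constant price, because the budget can be split. The price grows when composers differ in what they know, and we determine how fast.

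- **The exact price of improving a router.** On a chain of information levels, with an anchor (fallback model) that is never correct, the worst-case price solves $P(1+(P-1)/k)^{k-1}=k$. It exceeds 2 at $k=4$.
- **A sharp law for assembly.** On a chain with a fixed number $L$ of subgoals, the worst-case price is $(c_L+o(1))(\ln k)^L$.
- **One portfolio for every judge.** With independent competences and independent judge noise, the worst-case price over all judges is $\Theta_L((\ln k/\ln\ln k)^{2L^2})$. This family is infinite-dimensional and is not a chain.

## 2 RELATED WORK

**Model Portfolio Selection.** Shihab et al. (2026) optimize complementary coverage, and Abdolmaleki et al. (2026) design portfolios for an imperfect selector. Moondra et al. (2026) seek small portfolios that serve heterogeneous users. The closest work is Anonymous (2027), whose value functionals and information ladder we adopt. Its Theorem 4 is the separation described above. We know of no earlier bound on how the loss across composers grows with the budget.

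**Simultaneous Optimization.** Goel & Estrin (2003) and Goel & Meyerson (2006) obtain logarithmic guarantees for whole classes of concave objectives. Krause et al. (2008), Chekuri et al. (2010), and Udwani (2018) compute good compromises among finitely many submodular functions. Our question is how good the best compromise is, and our objectives are not submodular when $L\ge2$.

Several of our tools are borrowed. The sweep for chains combines the greedy inequality of Nemhauser et al. (1978) with the geometric scales familiar from online search (El-Yaniv et al., 2001). Counting rounded monotone profiles is a device from ordered optimization (Chakrabarty & Swamy, 2019). Our rounding lemma follows the idea, used by Chekuri et al. and Udwani, of first taking elements with large marginal value. Lemma 6 is in the spirit of norm estimates for expected maxima (Gordon et al., 2002).

## 3 PRELIMINARIES

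**Pool, anchor, and values.** Let $\mathcal M$ be a finite pool, $\Phi$ an anchor, and $S_\Phi=S\cup\{\Phi\}$. A random query $X$ has $L$ subgoals, and $Y_{m\ell}\in\{0,1\}$ records whether member $m$ solves subgoal $\ell$. A composer with information $\mathcal H$, a sigma-field, has value

$$V_{\mathcal H}(S)=\mathbb E\Big[\max_{\pi:[L]\to S_\Phi}\mathbb P\big(Y_{\pi(\ell)\ell}=1\text{ for all }\ell\mid\mathcal H\big)\Big].\tag{1}$$

This covers the three classes of Anonymous (2027). Taking $Y$ to be graded competence gives splice-free assembly, and intrinsic competence gives splice-capable assembly. Taking $L=1$, with $Y$ the correctness of the final answer, gives selection composers, which we call *routers*. The value is nondecreasing in $S$ and, by conditional Jensen, in $\mathcal H$. The anchor is *null* if $Y_{\Phi\ell}=0$ for all $\ell$.

**Price.** Write $\mathrm{OPT}_V=\max_{|S|\le k}V(S)$. A portfolio $S$ is *$P$-agnostic* for a family of value functions if $P\cdot V(S)\ge\mathrm{OPT}_V$ for every $V$ in the family. The *price with $s$ slots* is the least $P\ge1$ attained by some $S$ with $|S|\le s$. Unless stated otherwise, $s=k$. The worst-case price is the supremum over instances.

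**Ladders and judges.** A *ladder* is a finite chain $\mathcal H_1\subseteq\dots\subseteq\mathcal H_T$, with no restriction on the law of $Y$.

For judges, we assume that the $Y_{m\ell}$ are independent given $X$, with means $\alpha_{m\ell}(X)$. A *judge* is a pair $W=(W_0,W_1)$ of distributions on a finite set of scores. Given $(X,Y)$, each cell independently receives a score $Z_{m\ell}\sim W_{Y_{m\ell}}$. The composer knows $W$ and observes $(X,Z)$. Its value factors as

$$V_W(S)=\mathbb E\prod_{\ell=1}^L\phi_{W,\ell}(X,S_\Phi),\qquad \phi_{W,\ell}(x,R)=\mathbb E\Big[\max_{m\in R}\mathbb P(Y_{m\ell}=1\mid X,Z_{m\ell})\,\Big|\,X=x\Big].\tag{2}$$

Here $\phi_{W,\ell}(x,R)$ is the best probability of picking a correct member of $R$ from the scores. It is monotone and submodular in $R$, and zero on the empty set.

**Scope of the lower bounds.** Our instances have no prerequisite edges, so the two assembly classes coincide on them. Except in Theorem 2, they are *locally independent*: competences are independent given each composer's information. Their anchors are null. Giving the anchor independent competence $\eta$ on each subgoal changes every value by at most $L\eta$. For small enough $\eta$, the locally independent lower bounds therefore hold under Assumption 8 of Anonymous (2027), which also requires a positive anchor competence.

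## 4 THE PRICE IS SET BY WHAT COMPOSERS KNOW

### 4.1 TWO EXTREMES

**Proposition 1** (Few composers, and arbitrary signals)**.**

*(a) If $k\ge ML$, any $M$ composers with at most $L$ subgoals have price at most $\binom kL\big/\binom{\lfloor k/M\rfloor}{L}$, which tends to $M^L$ as $k\to\infty$.*

*(b) If $k\ge L$ and the anchor is null, the worst-case price of an arbitrary family of information levels is exactly $k^L$.*

Part (a) limits how far a separation between one router and one assembly composer can be amplified at large budgets. The families below lie between these extremes.

### 4.2 A LADDER COSTS A POWER OF THE LOGARITHM

**Theorem 2** (Exact price for routers)**.** *Let $L=1$ and let the anchor be null. For all $k,s\ge1$, the worst-case price of a ladder with $s$ slots is the unique $P\ge1$ satisfying*

$$P\Big(1+\frac{P-1}{k}\Big)^{s-1}=k.\tag{3}$$

*A greedy rule attains it with $O((s+T)|\mathcal M|)$ value evaluations. For $s=k$, the solution is $\ln k-\ln\ln k+1+o(1)$.*

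The rule starts with the most accurate model and climbs the ladder once. While slots remain, it adds any member that improves the current value by more than a fraction $(P-1)/k$. It never looks at later levels, so neither foresight nor unlimited computation improves the worst case.

At $k=s=4$, the budget in the main CAPS experiments, Eq. (3) gives $P\approx2.02$. The witnessing instances have optimal accuracies between $1/4$ and $1$. Eq. (3) also shows that, for fixed $\epsilon$, a $(1+\epsilon)$-agnostic portfolio needs $(1+o(1))\,k\ln k/\epsilon$ slots in the worst case, and that this many suffice.

**Theorem 3** (Sharp price for assembly)**.** *For fixed $L$ and $k\to\infty$, the worst-case price of a ladder is*

$$(c_L+o(1))(\ln k)^L,\qquad c_L=\inf_{\delta>0}\frac{e^{L\delta}-1}{\delta^L}.\tag{4}$$

*The upper bound allows any anchor and any law of $Y$. For $L\ge2$, it also holds when the routers at all levels of the ladder are added to the family. The lower bound holds on locally independent instances.*

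For example, $c_1=1$ and $c_2\approx6.18$. Once the information level is uncertain, also serving selection composers costs nothing to first order.

### 4.3 ALL JUDGES TOGETHER COST A POLYLOGARITHM

A cautious judge and a permissive judge are generally incomparable, so Theorem 3 does not apply to them. A single portfolio can nevertheless serve every judge.

**Theorem 4** (Price of an unknown judge)**.** *Fix $L$, and assume that competences are independent given the query. As $k\to\infty$, the worst-case price of the family of all judges is*

$$\Theta_L\Big(\Big(\frac{\ln k}{\ln\ln k}\Big)^{2L^2}\Big).\tag{5}$$

*The upper bound allows any pool size and any anchor. The lower bound uses $k(\ln k)^{O(L)}$ candidates and judges with $L+1$ scores.*

For $L=1$, which is reranking with a verifier, the price is of order $(\ln k/\ln\ln k)^2$, and pass/fail verifiers already force it.

The exponent has a simple source. The number of plausible members on a subgoal determines the false-accept rate that a composer can tolerate. The number of correct members determines the true-accept rate that it needs. Each rate has about $n=\ln k/\ln\ln k$ distinguishable scales, and one judge can offer a different pair of rates to each subgoal. Thus $n^{2L}$ groups can compete for the budget. A group receiving an $n^{-2L}$ share retains only the $L$th power of that share in value.

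**Corollary 5** (One ranking for all budgets)**.** *In the setting of Theorem 3 or Theorem 4, every instance has an ordering of the pool whose first $k$ members meet that theorem's upper bound, up to a factor depending only on $L$, for all sufficiently large $k$.*

## 5 BUILDING ONE PORTFOLIO FOR EVERY JUDGE

The upper bound in Theorem 4 rests on an inequality that separates the judge from the members. Let $\beta_W(\sigma)$ be the largest probability of accepting a score from $W_1$, over randomized tests that accept a score from $W_0$ with probability at most $\sigma$. This *power function* is concave and nondecreasing, with $\sigma\le\beta_W(\sigma)\le1$.

**Lemma 6** (Rank bound)**.** *If $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ lists the values $\alpha_{m\ell}(x)$ for $m\in R$, then*

$$\phi_{W,\ell}(x,R)\le\sum_r\beta_W(1/r)\,\alpha_{(r)}.$$

**Stage 1: reference portfolios.** Let $n$ be the least integer with $n^n\ge k+1$, so that $n\sim\ln k/\ln\ln k$. For $i,j\in[n]$, let $\Sigma_{\ell,i}(x,R)$ be the sum of the $n^i$ largest values $\alpha_{m\ell}(x)$ in $R$, or of all of them if there are fewer. Put

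$$h_{\ell,i,j}(x,R)=\min\{1,\;n^{-j}\Sigma_{\ell,i}(x,R)\}.$$

A *label* is a vector $c=(i_\ell,j_\ell)_{\ell\le L}\in[n]^{2L}$. For each label, let $S_c$ attain

$$H_c=\max_{R\subseteq\mathcal M\cup\{\Phi\},\ |R|\le k+1}\ \mathbb E\prod_\ell h_{\ell,i_\ell,j_\ell}(X,R).\tag{6}$$

No judge appears in this definition.

**Stage 2: thinning.** Set $\xi=1/(16Ln^{2L})$. Each member, including the anchor, independently draws at most one label, each label having probability $\xi$. Let $\mathbf R$ consist of the members $m$ that draw a label $c$ with $m\in S_c$. Then $\mathbb E|\mathbf R|\le(k+1)/(16L)\le k/(8L)$.

**Stage 3: rounding.** Every judge is replaced by a weaker one from a list of length $k^{o(1)}$. One subgoal at a time, we replace $\mathbf R$ by a fixed set that preserves half the expected value for every listed judge. The portfolio is the union of these $L$ sets. Appendix B.7 gives the details.

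## 6 CONCLUSIONS AND FUTURE WORK

For a fixed number of subgoals, choosing models before the composer costs a polylogarithmic factor, both along a ladder and across all judges. The orders in Eqs. (4) and (5) cannot be improved.

The results have four limitations. First, the price is a worst-case ratio, and an anchor with end-to-end accuracy $p$ caps it at $1/p$. Second, the constants in Theorem 4 are large, so Theorem 2 is the informative result at small budgets. Third, the upper bound for judges needs independence, which graded competences generally lack when errors propagate. Fourth, we claim an efficient algorithm only in Theorem 2. The leading constant in Eq. (5) and the price under correlated judge errors remain open.

## A DEFERRED STATEMENTS

Let $\kappa=k$ for a null anchor and $\kappa=k+1$ otherwise. For $L\le b\le k$, let $\theta_b=\binom bL/\binom kL$.

**Lemma 7** (Seed, top-up, and sweep)**.**

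*(a) There are $a\ge0$ and $S_0$ with $|S_0|\le L$ such that, for every $\mathcal H$, $V_{\mathcal H}(S_0)\ge a$ and $\mathrm{OPT}_{V_{\mathcal H}}\le\kappa^La$.*

*(b) For every value function $V$ with at most $L$ subgoals and every $S$, some $D$ with $|D|\le b$ satisfies $V(S\cup D)\ge V(S)+\theta_b(\mathrm{OPT}_V-V(S))$.*

*(c) If $P\ge1$ and an integer $r\ge0$ satisfy $P(1+\theta_b(P-1))^r\ge\kappa^L$, every ladder has a $P$-agnostic portfolio of size at most $L+rb$.*

**Lemma 8** (Simultaneous rounding)**.** *Let $g_1,\dots,g_M$ be monotone submodular functions vanishing on the empty set, and let $\mathbf R$ include elements independently. Some set $R^*$ with $|R^*|\le4\mathbb E|\mathbf R|+8M^2$ satisfies $g_i(R^*)\ge\frac12\mathbb Eg_i(\mathbf R)$ for all $i$.*

We use two published results.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $G$ is a bounded function of independent coordinates and $G_m$ does not depend on coordinate $m$, then $\operatorname{Var}G\le\sum_m\mathbb E(G-G_m)^2$.
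- **Blackwell (1953).** If $\beta_W\ge\beta_{W'}$ pointwise, one randomized map sends $W_0$ to $W'_0$ and $W_1$ to $W'_1$. Applying it to every score shows that $V_W\ge V_{W'}$.

## B PROOFS

### B.1 Proof of Lemma 7

(a) Let $a$ be the largest success probability of a fixed assignment $[L]\to\mathcal M\cup\{\Phi\}$, and let $S_0$ contain the pool members that it uses. Then $V_{\mathcal H}(S_0)\ge a$. For $|S|\le k$, bound the maximum in Eq. (1) by the sum over assignments. At most $\kappa^L$ terms are nonzero, and each has expectation at most $a$.

(b) Pad an optimal portfolio $S^*$ to size $k$, with dummy members if needed. Let $D$ be a uniform $b$-subset of it. Write $v$ and $v^*$ for the integrands of Eq. (1) at $S$ and $S^*$. At each outcome, an assignment attaining $v^*$ uses at most $L$ pool members, so it is available in $D_\Phi$ with probability at least $\theta_b$. The integrand at $S\cup D$ therefore averages at least $v+\theta_b(v^*-v)^+$. Integrate and choose the best $D$.

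(c) Put $\rho=1+\theta_b(P-1)$. Start from $S_0$ and visit the levels in increasing order. At each level, keep adding sets $D$ with $|D|\le b$ and $V(S\cup D)>\rho V(S)$. Stop altogether after $r$ additions.

If a level is left because no such $D$ exists, part (b) gives $\mathrm{OPT}_V\le P\,V(S)$, and later additions preserve this. If $r$ additions occur, the value at the current level and all later levels is at least $a\rho^r\ge\kappa^La/P$. Part (a) finishes the proof. □

### B.2 Proof of Proposition 1

For (a), apply Lemma 7(b) to each composer with $S=\emptyset$ and $b=\lfloor k/M\rfloor$, and take the union.

For (b), the upper bound is Lemma 7(a). For the lower bound, take $2k$ members whose competences are independent with mean $\gamma$. For each $k$-set $D$, include the information level that reveals the competences of $D$. Any $S$ with $|S|\le k$ is disjoint from some $D$. At that level, $V(S)\le\gamma^L$ and $V(D)=(1-(1-\gamma)^k)^L$. Let $\gamma\to0$. □

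### B.3 Proof of Theorem 2

**Upper bound.** Apply Lemma 7(c) with $b=1$ and $r=s-1$. Each scan of the pool either adds a member or ends a level, which gives the evaluation count.

**Instance.** Fix $\epsilon>0$ and put $v_j=(1+\epsilon)^{j-J}$ for $0\le j\le J$, where $J\ge1$ is large enough that $v_0\le1/k$. The pool is $[J]\times[k]$, with $j$ indexing groups. Take independent variables $I_j$ uniform on $[k]$ and $U_j\sim\mathrm{Bernoulli}(v_j)$. Member $(j,i)$ is correct when $I_j=i$ and $U_j=1$.

Level $t\in\{0,\dots,J\}$ reveals $I_1,\dots,I_t$. Its optimum is at least $v_t$, as witnessed by group $t$ when $t\ge1$ and by one member of group $J$ when $t=0$.

**Lower bound.** Let $S$ be $P$-agnostic with $|S|\le s$. Suppose it has $n_j$ members in group $j$ and that its highest group is $h$. For $t<h$, its value is $f_t=\mathbb EG_t$, where

$$G_t=\max\Big\{v_h/k,\ \max_{j\le t}v_j\mathbb 1\{(j,I_j)\in S\}\Big\}.$$

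With $P'=(1+\epsilon)P$, the guarantee at level $t-1$ gives $v_t\le P'f_{t-1}$ for $1\le t\le h$.

Let $1\le t<h$. If $v_t\le v_h/k$, then $f_t=f_{t-1}$. Otherwise $G_{t-1}\le v_t$, and independence of $I_t$ gives $f_t=f_{t-1}+(n_t/k)(v_t-f_{t-1})$. In both cases,

$$f_t\le f_{t-1}\big(1+(P'-1)/k\big)^{n_t}.$$

Since $\sum_{t<h}n_t\le s-1$,

$$kf_0=v_h\le P'f_{h-1}\le P'f_0\big(1+(P'-1)/k\big)^{s-1}.$$

Thus $P'$ is at least the root of Eq. (3). Let $\epsilon\to0$.

For $s=k$, the root is $O(\ln k)$. Taking logarithms in Eq. (3) gives $P+\ln P=\ln k+1+o(1)$, and the expansion follows. □

### B.4 Proof of Theorem 3

**Upper bound.** Fix $\delta>0$. Reserve $s_0=\lceil k/\sqrt{\ln k}\rceil$ slots, and take

$$b=\lfloor\delta k/\ln k\rfloor,\qquad r=\lfloor(k-s_0-L)/b\rfloor.$$

Then $r\sim(\ln k)/\delta$ and $\theta_b\sim(\delta/\ln k)^L$. Lemma 7(c) applies with

$$P=1+\frac{(k+1)^{L/r}-1}{\theta_b}=\Big(\frac{e^{L\delta}-1}{\delta^L}+o(1)\Big)(\ln k)^L.$$

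Take the infimum over $\delta$. By Lemma 7(c) with one subgoal and $b=1$, the reserved slots serve all routers within a factor $2(\ln k)^{3/2}$ for large $k$. This is of lower order when $L\ge2$.

**Instance.** Fix $\epsilon>0$. The query has type $j\in[J]$ with probability $w_j\propto(1+\epsilon)^j$. Choose $J$ so that $w_1\le k^{-L}$, and note that $w_J\ge\epsilon/(1+\epsilon)$. Each type has its own group of $k$ members. On that type, they solve each subgoal independently with probability $\gamma$, and all other members fail. Choose $\gamma$ small enough that

$$(1-(1-\gamma)^k)^L\ge(k\gamma)^L/(1+\epsilon).$$

Level $t\in[J]$ reveals the type, and also all competences if the type is at most $t$. Local independence holds at every level.

**Lower bound.** Let a $P$-agnostic portfolio take $x_jk$ members from group $j$, where $\sum_jx_j\le1$. Its value at level $t$ is at most $(k\gamma)^Lf_t$, where

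$$f_t=k^{-L}+\sum_{j\le t}w_jx_j^L.$$

Comparison with group $t$ gives $w_t\le(1+\epsilon)Pf_t$. Put $P'=(1+\epsilon)^2P$. Then $\epsilon\le P'f_J$, and $w_t\le P'f_{t-1}$ for all $t$, using $w_1\le f_0$ when $t=1$.

By definition of $c_L$, we have $1+c_Ly^L\le e^{Ly}$ for $y\ge0$. Hence

$$f_t\le f_{t-1}(1+P'x_t^L)\le f_{t-1}\exp\big(Lx_t(P'/c_L)^{1/L}\big).$$

Multiplying over $t$ gives $\epsilon k^L\le P'\exp(L(P'/c_L)^{1/L})$. This forces $P'\ge(c_L-o(1))(\ln k)^L$. Let $\epsilon\to0$. □

### B.5 Proof of Lemma 6

Index members by rank, and let $\Lambda(z)=W_1(z)/W_0(z)\in[0,\infty]$. The posterior probability of correctness is nondecreasing in both the prior and $\Lambda$. Let the optimal rule break ties toward better rank. It then picks rank $r$ only on the event

$$E_r=\{\Lambda(Z_r)>\Lambda(Z_j)\text{ for all }j<r\}.$$

Regard $E_r$ as a test of $Z_r$, randomized by the other scores. The law of $\Lambda$ under $W_1$ stochastically dominates its law under $W_0$. The false-accept rate of the test is therefore at most its value when all $r$ scores come from $W_0$, which is at most $1/r$ by symmetry. Its true-accept rate is thus at most $\beta_W(1/r)$. So rank $r$ is both picked and correct with probability at most $\alpha_{(r)}\beta_W(1/r)$. Sum over $r$. □

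### B.6 Proof of Lemma 8

Let $\mu_i=\mathbb Eg_i(\mathbf R)$, and ignore indices with $\mu_i=0$. Starting from $B_i=\emptyset$, add elements of marginal value at least $\mu_i/(8M)$ until $g_i(B_i)\ge\mu_i$ or none remains. Then $|B_i|\le8M$. If $g_i(B_i)\ge\mu_i$, index $i$ is already satisfied.

Otherwise, put $G=g_i(B_i\cup\mathbf R)$ and $G_m=g_i(B_i\cup(\mathbf R\setminus\{m\}))$. Submodularity gives $0\le G-G_m\le\mu_i/(8M)$ and $\sum_m(G-G_m)\le G$. By Efron–Stein, $\operatorname{Var}G\le\mu_i\mathbb EG/(8M)$. Since $\mathbb EG\ge\mu_i$, Chebyshev's inequality gives $\mathbb P(G<\mu_i/2)\le1/(2M)$.

Markov's inequality gives $\mathbb P(|\mathbf R|>4\mathbb E|\mathbf R|)\le1/4$. Some outcome avoids all these events. Take its union with the sets $B_i$. □

### B.7 Proof of Theorem 4: upper bound

We use the notation of Section 5.

**Profiles.** The *profile* of $W$ is $p=(p_1,\dots,p_n)$, where $p_i$ is $\beta_W(n^{1-i})$ rounded down to a power of two. It satisfies $1=p_1\ge\dots\ge p_n>n^{-n}$. Since $(n-1)^{n-1}\le k$, the number of profiles is

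$$M\le\binom{n+\lfloor n\log_2n\rfloor}{n}\le\big(e(1+\log_2n)\big)^n=k^{o(1)}.$$

For each profile, take the least concave majorant of $(0,0)$ and the points $(n^{1-i},p_i)$. It is the power function of a judge $W^p$ with one score per linear segment: the segment's width is its $W^p_0$-probability, and its rise is its $W^p_1$-probability. By concavity of $\beta_W$ and Blackwell's theorem, every judge with profile $p$ has $V_W\ge V_{W^p}$.

Fix $p$. Define $j(i)\in[n]$ by $n^{-j(i)}<p_i\le n^{1-j(i)}$, and set $\lambda_i=p_in^{j(i)}\in(1,n]$. For $\mathbf i\in[n]^L$, let $c(\mathbf i)=(i_\ell,j(i_\ell))_{\ell\le L}$. Put

$$U_p=\sum_{\mathbf i\in[n]^L}\Big(\prod_\ell\lambda_{i_\ell}\Big)H_{c(\mathbf i)}.$$

**Bounding the optimum.** Let $W$ have profile $p$, and let $|R|\le k+1\le n^n$. For ranks $n^{i-1}\le r\le n^i$, we have $\beta_W(1/r)\le2p_i$. Lemma 6 gives

$$\phi_{W,\ell}(x,R)\le\min\Big\{1,\sum_i2p_i\Sigma_{\ell,i}(x,R)\Big\}\le2\sum_i\lambda_i\,h_{\ell,i,j(i)}(x,R).$$

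Multiply over $\ell$, expand the product, and apply Eq. (6) to each term. This yields

$$\mathrm{OPT}_{V_W}\le2^LU_p.\tag{7}$$

**Value of the random set.** Write $\bar\phi_{p,\ell}(x)=\mathbb E_{\mathbf R}\,\phi_{W^p,\ell}(x,\mathbf R)$. For each $i$, the judge $W^p$ admits a test with true-accept rate exactly $p_i$ and false-accept rate at most $n^{1-i}$.

Fix $x$ and $\ell$. For a label $c=c(\mathbf i)$, abbreviate $i=i_\ell$, $\Sigma=\Sigma_{\ell,i}(x,S_c)$, and $h=h_{\ell,i,j(i)}(x,S_c)$. Consider the at most $n^i$ members counted in $\Sigma$. If one of them drew label $c$, apply test $i$ to its score. On acceptance, *flag* it with probability $h/(n^{-j(i)}\Sigma)\le1$, taken as zero if $\Sigma=0$. No other members are flagged.

Label $c$ produces $\xi\lambda_ih\le\xi n$ correct flags in expectation, and at most $\xi n^in^{1-i}=\xi n$ incorrect ones. Over the $n^L$ labels $c(\mathbf i)$, the expected number of flags is at most $2\xi n^{L+1}\le1/2$.

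Different members have independent labels, competences, and scores. Given that one member is flagged and correct, it is therefore the only flagged member with probability at least $1/2$. Every flagged member lies in $\mathbf R$, so picking a flagged member shows that

$$\bar\phi_{p,\ell}(x)\ge\frac\xi2\sum_{\mathbf i}\lambda_{i_\ell}\,h_{\ell,i_\ell,j(i_\ell)}(x,S_{c(\mathbf i)}).$$

Multiply over $\ell$ and retain the terms that use the same $\mathbf i$ in every factor:

$$\mathbb E\prod_\ell\bar\phi_{p,\ell}(X)\ge(\xi/2)^LU_p.\tag{8}$$

**Rounding.** For $\ell=1,\dots,L$ in turn, obtain $R_\ell^*$ by applying Lemma 8 to the $M$ functions

$$g_p(R)=\mathbb E\Big[\phi_{W^p,\ell}(X,R)\prod_{t<\ell}\phi_{W^p,t}(X,R^*_t)\prod_{t>\ell}\bar\phi_{p,t}(X)\Big].$$

These are monotone and submodular because only one factor depends on $R$. Each round loses at most a factor of two.

Let $S=\big(\bigcup_\ell R^*_\ell\big)\setminus\{\Phi\}$. Then $|S|\le k/2+8LM^2\le k$ for large $k$. For every judge $W$, with profile $p$, Eqs. (2), (7), and (8) give

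$$V_W(S)\ge V_{W^p}(S)\ge(\xi/4)^LU_p\ge(\xi/8)^L\,\mathrm{OPT}_{V_W}.$$

The price is at most $(128L)^Ln^{2L^2}$. □

### B.8 Proof of Theorem 4: lower bound

For an integer $d$, put $N=d^{2L}$ and $Q=(16+L)N$. Take the largest $d$ with $Q^{10Ld}\le k$. Then $d=\Theta_L(\ln k/\ln\ln k)$.

**Instance.** A *type* is a vector $g=(a_\ell,b_\ell)_{\ell\le L}$ with $a_\ell\in4d\ell+[d]$ and $b_\ell\in9d\ell+[d]$. There are $N$ types, each with its own group of $k$ members. A query has type $g$ with probability

$$w_g\propto\prod_\ell Q^{-a_\ell}2^{a_\ell+b_\ell}.$$

On such a query, each member of group $g$ is *eligible* for subgoal $\ell$ with probability $Q^{b_\ell}/k\le1$, independently over members and subgoals. The type and the eligibility pattern form the query $X$. Eligible members have $\alpha_{m\ell}=Q^{a_\ell-b_\ell}$, and all others have $\alpha_{m\ell}=0$.

For each type $g'=(a'_\ell,b'_\ell)_{\ell\le L}$, define a judge with scores $0,\dots,L$ by

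$$W_1(j)=Q^{-a'_j},\qquad W_0(j)=Q^{-b'_j}\qquad(1\le j\le L),$$

with the remaining mass on score 0. Write $V_{g'}$ for its value.

**The matching group does well.** Use judge $g'$ and group $g'$ on a query of type $g'$. On subgoal $\ell$, each member is eligible, correct, and scored $\ell$ with probability $1/k$. It is eligible, incorrect, and scored $\ell$ with probability at most $1/k$. So, with probability at least $(1-2/k)^{k-1}\ge1/9$, exactly one eligible member has score $\ell$ and that member is correct. Subgoals are independent given the type, and hence

$$\mathrm{OPT}_{V_{g'}}\ge9^{-L}w_{g'}.\tag{9}$$

**Contribution of an arbitrary group.** Let $S$ take $x_gk$ members from group $g$, with $\sum_gx_g\le1$. Under judge $g'$, write $V_{g'}(S)=\sum_gw_g\prod_\ell\psi_\ell(g)$, where $\psi_\ell(g)$ is the expected largest posterior on subgoal $\ell$ given type $g$.

We bound this maximum by a sum over scores. An eligible member with score $j\ge1$ has posterior at most $\min\{1,Q^{a_\ell-b_\ell}W_1(j)/W_0(j)\}$, because $W_1(j)\ge W_0(j)$. The expected contribution of score $j$ is also at most the expected number of correct members of $S$ with that score. It is therefore at most

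$$\min\big\{1,\ Q^{(b'_j-a'_j)-(b_\ell-a_\ell)},\ x_gQ^{a_\ell-a'_j}\big\}.$$

All scores other than $\ell$ contribute little:

- For $j>\ell$, the third entry is at most $Q^{-3d}$.
- For $1\le j<\ell$, the second entry is at most $Q^{-3d}$.
- Score 0 cannot raise the prior, which is at most $Q^{-4d}$.

With $u=a_\ell-a'_\ell$ and $v=b_\ell-b'_\ell$, we obtain

$$\psi_\ell(g)\le Q^u\min\{Q^{-u},Q^{-v},x_g\}+LQ^{-3d}.$$

The $\ell$th factor of $w_g/w_{g'}$ is $Q^{-u}2^{u+v}$. Let $t=\max\{u,v,0\}$, so that $2^{u+v}\le16^t2^{-|u|-|v|}$. Since $|u|\le d$,

$$Q^{-u}2^{u+v}\psi_\ell(g)\le2^{-|u|-|v|}\Big(16^t\min\{Q^{-u},Q^{-v},x_g\}+16^tLQ^{-2d}\Big).$$

The first term in parentheses is at most $x_g$ if $t=0$, and at most $(16/Q)^t\le16/Q$ otherwise. The second is at most $L/Q$, since $t\le d$. Their sum is at most $x_g+1/N$. Multiplying over subgoals gives

$$\frac{V_{g'}(S)}{w_{g'}}\le\sum_g\Big(x_g+\frac1N\Big)^L2^{-\|g-g'\|_1}.\tag{10}$$

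**Some judge is badly served.** Take $L$th roots in Eq. (10), use subadditivity of the root, and sum over $g'$. Since $\sum_g(x_g+1/N)\le2$ and $\sum_{z\in\mathbb Z}2^{-|z|/L}\le4L$,

$$\sum_{g'}\big(V_{g'}(S)/w_{g'}\big)^{1/L}\le2(4L)^{2L}.$$

One of the $N$ terms is at most $2(4L)^{2L}/N$. For that judge, Eq. (9) gives

$$\mathrm{OPT}_{V_{g'}}\ge\Big(\frac{d^{2L}}{18(4L)^{2L}}\Big)^LV_{g'}(S).$$

The price is therefore $\Omega_L(d^{2L^2})$, and the pool has $kd^{2L}$ members. □

### B.9 Proof of Corollary 5

Concatenate best agnostic portfolios for budgets $1,2,4,\dots$, omitting repeated members. For $k\ge2$, the first $k$ members contain the portfolio for some budget $b$ with $k/4<b\le k/2$. By Lemma 7(b) with $S=\emptyset$, every composer's optimum at budget $b$ is at least $\theta_b\ge(1-o(1))4^{-L}$ times its optimum at budget $k$. Apply Theorem 3 or Theorem 4 at budget $b$. □
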